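\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs,geometry}

\newcommand{\bhdr}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\ihdr}[1]{\medskip\noindent\textit{#1.}}
\newcommand{\bset}{\{0,1\}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Hb}{H_{\mathrm b}}
\newcommand{\Cow}{\overrightarrow{C}}

\title{Multipath Private Communication: Exact Asymptotic Secrecy Capacity of One-Way and Equal-Access Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Two parties without a shared key can communicate privately if they are joined by several paths and the eavesdropper cannot watch all of them at once. Ahmadi and Safavi-Naini modelled this with $n$ paths, of which Alice, Bob and a computationally unbounded Eve access at most $t_a$, $t_b$ and $t_e<n$ during each interval of $\lambda$ bits. They left open the asymptotically-perfect secrecy capacity, the best ratio of message bits to transmitted bits with vanishing error and leakage. We study their model, with a passive adaptive Eve, recognizable idle paths and a fixed order of speaking. We give a single-letter formula for the one-way capacity, for all parameters. For two-way communication we determine the secret-key capacity for all parameters, and the message capacity whenever $t_a=t_b$ or $t_b=n$. These results come with a strong converse. In the other two-way cases, our bounds on the message capacity differ by an amount exponentially small in $\lambda$, for fixed $n$.

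The formula also corrects the earlier upper bound $1-t_e/n$, which omits the information carried by the choice of paths. The one-way capacity exceeds that value whenever $t_e<t_b$ and $1\le t_e\le n-2$. In the multiple-frequency example of Ahmadi and Safavi-Naini, the achievable rate rises from $17\%$ to more than $48\%$.
\end{abstract}
\keywordname{} Private message transmission, secrecy capacity, path hopping, key recycling, strong converse

\section{Introduction}
Traffic that is recorded today can be attacked with the computers of tomorrow. This motivates forms of privacy that need neither computational assumptions nor keys distributed in advance. Path diversity offers one. A radio link has many frequencies and a network has many routes, and an eavesdropper may be unable to monitor all of them.

Ahmadi and Safavi-Naini \cite{AS14,AS14b} studied private message transmission (PMT) when the honest parties also have limited access. There are $n$ paths. In each time interval, which carries $\lambda$ bits per active path, Alice, Bob and Eve access at most $t_a$, $t_b$ and $t_e$ paths of their choice. A family of protocols is asymptotically perfect (AP) if its error and leakage vanish as the message grows. The main result of \cite[Corollaries 3 and 4]{AS14} places the AP-secrecy capacity in the range
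\begin{equation}\label{old}
\frac{1-t_e/n-\Delta}{1+\xi}\le C_{\sim0}\le 1-\frac{t_e}{n},
\end{equation}
for one-way communication if $t_e<t_b$ and for two-way communication if $t_e<n$. Here $\Delta=4/(2^{\lambda/2}-1)$, and $\xi$ is the overhead of agreeing on a secret hopping sequence. The overhead has order $1/\lambda$ when the other parameters are fixed, and it exceeds $1$ in their wireless example. They ask for the exact capacity.

\subsection{Our work: the capacity of the multipath setting}
Consider a sender with access to $t_s$ paths and a receiver with access to $t_r$ paths. Define
\begin{equation}\label{formula}
\Gamma(t_s,t_r)=\max_{(A,B)}\ \min_{|E|=t_e}\
\frac{\lambda\,\Ex|(A\cap B)\setminus E|+H\big(A\cap(B\cup E)\mid B\big)-H(A\cap E)}{\lambda\,\Ex|A|}.
\end{equation}
The maximum is over jointly distributed random sets of paths with $1\le|A|\le t_s$ and $|B|\le t_r$. The sender transmits on $A$, the receiver listens on $B$, and Eve taps the fixed set $E$. The maximization has at most $4^n$ real variables, whatever the value of $\lambda$. The results below hold in the model of Section~\ref{sec-model}: Eve is passive and adaptive, idle paths are recognizable, and the order of speaking is fixed.

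\bhdr{One-way communication}
The AP-secrecy capacity is $\Gamma(t_a,t_b)$ if $t_e<t_b$, and zero otherwise (Theorem~\ref{thm-one}). This answers the one-way question for all parameters.

\bhdr{Two-way communication}
The secret-key capacity is $\max\{\Gamma(t_a,t_b),\Gamma(t_b,t_a)\}$. For messages we prove bounds $R_-\le C_{\sim0}\le R_+$ that coincide if $t_b=n$ or $\Gamma(t_b,t_a)\le\Gamma(t_a,t_b)$, and in particular if $t_a=t_b$ (Theorem~\ref{thm-two}). For example, in the extreme case $t_a=t_b=1$, $t_e=n-1$ highlighted in \cite{AS14},
\[
C_{\sim0}=\frac1\lambda\log\Big(1+\frac{2^{\lambda/n}-1}{n}\Big).
\]
We do not obtain the exact two-way message capacity in the remaining cases. There we show that $R_+-R_-=O(2^{-(1-t_e/n)\lambda/2})$ for fixed $n$.

\bhdr{Strong converse}
Our upper bounds hold for every fixed error $\delta$ and leakage $\epsilon$ with $\delta+\epsilon<1$. In the cases that we solve, tolerating such constant error and leakage does not increase the capacity.

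\bhdr{The earlier upper bound}
The upper bound in (\ref{old}) is derived in \cite[Appendix C]{AS14} with the number of bits on each path fixed in advance, and is then carried over to general protocols. That step fails, because the choice of paths can carry secret information. Take $n=t_b=3$ and $t_a=t_e=1$, and let Alice send $\lambda$ random bits on a random path. With probability $2/3$ Eve misses them, and she then lacks $\lambda+1$ bits that Bob knows. The one-way capacity here is $\frac23(1+1/\lambda)$. Section~\ref{sec-compare} gives a corrected bound, and Table~\ref{tab} collects the results.

\begin{table}
\centering
\caption{AP capacities for $t_e<n$. The $O(\cdot)$ term is for fixed $n$.}\label{tab}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Task & Condition & Capacity\\
\midrule
One-way PMT & $t_e<t_b$ & $\Gamma(t_a,t_b)$\\
 & $t_e\ge t_b$ & $0$ (known from \cite{AS14})\\
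Two-way key establishment & none & $\max\{\Gamma(t_a,t_b),\Gamma(t_b,t_a)\}$\\
Two-way PMT & $\Gamma(t_b,t_a)\le\Gamma(t_a,t_b)$, e.g.\ $t_a=t_b$ & $\Gamma(t_a,t_b)$\\
 & $t_b=n$ & $R_-$, defined in (\ref{Rpm})\\
 & otherwise & $R_-+O(2^{-(1-t_e/n)\lambda/2})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
\subsubsection{Multipath transmission.}
In secure message transmission \cite{DDWY93}, the honest parties can use all paths. The closest work to ours is \cite{AS14,AS14b}, from which we take the model and the idea of establishing a key and then hopping according to it. Later work analyses path hopping as a moving target defense \cite{SPL18}, and uses multiple paths for computationally secure continuous key agreement \cite{Lin26}. We know of no later improvement of (\ref{old}). Information carried by a hopping sequence has been studied in the context of jamming \cite{WP15}.

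\subsubsection{Wiretap channels.}
The classical capacity theorems \cite{Wy75,CK78} have been extended to eavesdroppers who choose what to observe \cite{OW84,CH17} and to rates per unit cost \cite{ELG13}. In those models the receiver does not choose what to observe. Here he does, his choice must be hidden from Eve, and every transmission coordinated with it reveals something about it.

\subsubsection{Proof techniques.}
Our constructions combine known ideas. Chia and El Gamal \cite{CE12} extract a key from the shared channel state of one block for use in the next. Hwang, Koh and Han \cite{HKH98} reuse a secret sequence of measurement bases in quantum key distribution. We encode by inverting a hash function with a reused seed, as in \cite{BTV12}, and compare with an i.i.d.\ experiment, as in \cite{YAG14}. The principle that a capacity can equal the largest one-step gain of a reusable resource appears in \cite{BHLS03}.

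Our converse builds on the conditional independence testing method of Tyagi and Watanabe \cite{TW15} and its use for wiretap channels in \cite{HTW14}. Step-by-step bounds on interactive key agreement appear in \cite{GA10}. What we add is an adaptive attack, with a matching reference measure, that charges the protocol for what Eve learns about the receiver's paths.

\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$, $\beta=t_e/n$ and $[x]_+=\max\{0,x\}$. Logarithms are binary. The symbols $H$, $I$, $\Hb$ and $SD$ denote entropy, mutual information, binary entropy and statistical distance. The string $U_k$ is uniform on $\bset^k$ and independent of all other variables.

\section{Preliminaries}\label{sec-prelim}
\bhdr{Hashing}
A random function $h$ into $\bset^m$ is universal if $\Pr(h(v)=h(v'))\le2^{-m}$ whenever $v\ne v'$. Random Toeplitz matrices give universal functions described by a uniform string whose length is linear in the input and output lengths. We use the smooth form of the leftover hash lemma.

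\begin{lemma}[\cite{HILL99,RW05}]\label{lem-hash}
Suppose that $\Pr\big(P_{V|W}(V|W)>2^{-\ell}\big)\le\alpha$. If $h$ is universal into $\bset^m$ and independent of $(V,W)$, then
$SD\big([h(V),h,W],[U_m,h,W]\big)\le\alpha+2^{(m-\ell)/2}$.
\end{lemma}

\bhdr{Concentration}
Let $\xi_1,\dots,\xi_N$ be adapted to a filtration, and suppose that, given the past, $\xi_i$ has mean $m_i$ and lies in an interval of length $d$. Azuma's inequality \cite{Az67} states that $\Pr(\sum_i(\xi_i-m_i)\ge t)\le\exp(-t^2/(2Nd^2))$ for $t>0$. The same bound holds for the lower tail.

\bhdr{Sampling from a key}
Let $B^N$ consist of $N$ independent copies of a finite random variable $B$. Fix $\psi>0$ and put $\ell_1=\lceil N(H(B)+\psi)\rceil$. There is a map $\phi$ such that
\begin{equation}\label{sample}
SD(\phi(U_{\ell_1}),B^N)\le2^{-\Omega(N)}.
\end{equation}
Indeed, by concentration, all but $2^{-\Omega(N)}$ of the mass of $B^N$ lies on at most $2^{N(H(B)+\psi/2)}$ sequences. Round their probabilities down to multiples of $2^{-\ell_1}$, and give the remaining mass to one of them.

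\section{Problem Description}
\subsection{The multipath setting}\label{sec-model}
Throughout, $1\le t_a,t_b\le n$, $0\le t_e<n$ and $\lambda\ge1$ are integers. An element of $\bset^\lambda$ is a \emph{word}. Let $\Sigma=\bset^\lambda\cup\{\bot\}$, where $\bot$ marks an idle path. For $x\in\Sigma^n$, let $|x|$ be the number of words in $x$. For $T\subseteq[n]$, let $x_T$ be $x$ with all coordinates outside $T$ replaced by $\bot$.

A protocol fixes the number of intervals and which party sends in each of them. It is \emph{one-way} if only Alice sends. Let $t_s$ and $t_r$ be the access limits of the sender and the receiver of an interval. The sender chooses $x\in\Sigma^n$ with $1\le|x|\le t_s$, the receiver chooses a set $B$ with $|B|\le t_r$, and Eve chooses a set $E$ with $|E|=t_e$. The receiver then observes $x_B$ and Eve observes $x_E$. The interval costs $\lambda|x|$ bits.

Each choice may depend on the chooser's private coins and earlier observations, and Alice's may depend on her message. The coins of the three parties are independent. Eve knows the protocol and has unlimited computing power.

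This makes the setting of \cite[Section 3.1]{AS14} explicit. Idle paths appear as $\bot$ in the views defined in \cite[Appendix D]{AS14}, and the schemes $\mathcal F_2$ and $\mathcal F_3$ of that paper rely on recognizing them.

\subsection{Protocols and secrecy capacities}
\begin{definition}[\cite{AS14}]
Consider a protocol that costs at most $c$ bits in every execution and ends with Bob computing $\hat S\in\bset^k$. It is a $(k,c,\delta,\epsilon)$-PMT protocol if $\Pr(\hat S\ne s)\le\delta$ for every message $s\in\bset^k$ of Alice, and
\[
SD(View_E(s_1),View_E(s_2))\le\epsilon
\]
for all messages $s_1,s_2$ and all strategies of Eve. It is a $(k,c,\delta,\epsilon)$ secret-key establishment (SKE) protocol if Alice has no input and computes $S\in\bset^k$ such that $\Pr(\hat S\ne S)\le\delta$ and $SD([S,View_E],[U_k,View_E])\le\epsilon$ for all strategies of Eve.
\end{definition}

\begin{definition}[\cite{AS14}]
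A family is a sequence of $(k_i,c_i,\delta_i,\epsilon_i)$-protocols with $k_i$ strictly increasing. Its rate is $\inf_ik_i/c_i$. The capacity $C_{\delta,\epsilon}$ is the supremum of the rates of PMT families with $\delta_i=\delta$ and $\epsilon_i=\epsilon$. The AP-secrecy capacity $C_{\sim0}$ is the supremum for PMT families in which $\delta_i$ and $\epsilon_i$ decrease to zero.
\end{definition}

An empty supremum is zero. We write $\Cow$ for the one-way PMT capacities and $C^{\rm key}$ for the two-way SKE capacities. Dropping the first members of a family shows that $C_{\sim0}\le C_{\delta,\epsilon}$ for $\delta,\epsilon>0$, and likewise for $\Cow$ and $C^{\rm key}$.

\subsection{Rate functions and their relations}
A \emph{$(t_s,t_r)$-law} $P$ is a joint distribution of a listening set $B$ and an input $X\in\Sigma^n$, with $|B|\le t_r$ and $1\le|X|\le t_s$. Let $A$ be the set of paths on which $X$ has a word. The law is \emph{plain} if, given $(A,B)$, these words are independent and uniform. Put
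\[
c_P=\lambda\Ex|A|,\qquad F=H(X_B|B),\qquad F_E=H(X_{B\cup E}|B).
\]
The \emph{gain} against a set $E$ has three forms, which agree by the chain rule:
\begin{equation}\label{gain}
G_E=H(B,X_B|X_E)-H(B)=F_E-H(X_E)=F-I(B,X_B;X_E).
\end{equation}
The first form is the secret entropy that the parties share after the interval, minus the entropy spent on choosing $B$. Note that $G_E\le F\le F_E$. Define
\[
\Gamma(t_s,t_r)=\max_P\min_E\frac{G_E}{c_P},\qquad \Gamma^*=\max\{\Gamma(t_a,t_b),\Gamma(t_b,t_a)\},
\]
where $P$ ranges over $(t_s,t_r)$-laws. Here and below, $E$ ranges over the sets of $t_e$ paths. With $P$ ranging over $(t_a,t_b)$-laws, define also
\begin{equation}\label{Rpm}
R_-=\max_P\min_E\frac{F}{c_P+(F-G_E)/\Gamma^*},\qquad
R_+=\max_P\min_E\frac{F_E}{c_P+(F_E-G_E)/\Gamma^*}.
\end{equation}
In $R_-$, an interval delivers $F$ bits and leaks $F-G_E$ bits, and each leaked bit is replaced by a key bit that costs $1/\Gamma^*$. All maxima exist by compactness.

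\begin{lemma}\label{lem-basic}
We have $0<\Gamma(t_a,t_b)\le R_-\le R_+\le\Gamma^*$, and $R_-=R_+$ if $t_b=n$. The maxima defining $\Gamma$, $R_-$ and $R_+$ are attained by plain laws, and $\Gamma$ is given by (\ref{formula}).
\end{lemma}
\begin{proof} See Appendix~\ref{app-basic}. \end{proof}

\section{AP-PMT in the general multipath setting}
\subsection{Lower bounds: constructions}
The schemes of \cite{AS14} discard each hopping key after use and replace it through a low-rate protocol. We run a low-rate \emph{seed block} only once. It is followed by many \emph{recycling blocks}, each of which delivers part of the message and extracts a new key from the hopping sequence and the received data together.

\ihdr{Seed block, with parameters $\ell$ and $N$}
The parties run $\ell$ groups of $N$ independent trials.
\begin{itemize}
\item \emph{One-way trial.} Bob listens on paths $1,\dots,t_b$, and Alice sends a uniform word on a uniformly chosen one of them. The trial is always kept.
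\item \emph{Two-way trial.} Alice sends a uniform word on a uniform path, and Bob listens on an independent uniform path. In the next interval he reports on path $1$ whether he received a word. If he did, the trial is kept.
\end{itemize}
Each group gives one key bit, the XOR of the first bits of the words in its kept trials.

\begin{lemma}\label{lem-seed}
Use two-way trials, or one-way trials if $t_e<t_b$. The seed block costs at most $2\lambda\ell N$ bits. The parties always obtain the same key $K$, and $SD([K,View_E],[U_\ell,View_E])\le\ell(1-n^{-2})^N$.
\end{lemma}
\begin{proof} See Appendix~\ref{app-seed}. \end{proof}

Fix a law $P$ and $\psi>0$, and write $G=\min_EG_E$. A recycling block lasts $N$ intervals and carries a message $s$ of $m\le[N(F-\psi)]_+$ bits. Let
\[
\ell_1=\lceil N(H(B)+\psi)\rceil,\qquad \ell_2=\big[\lfloor N(H(B)+G-\psi)\rfloor\big]_+ .
\]
The parties share a hopping key $K\in\bset^{\ell_1}$, a pad $K_0\in\bset^m$, and secret descriptions of universal functions $h_1$ into $\bset^m$ and $h_2$ into $\bset^{\ell_2}$. These take $O(N)$ bits in total. We write $Y_i=(X_i)_{B_i}$ for the receiver's $i$-th observation.

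\ihdr{Recycling block}
\begin{itemize}
\item[(i)] \emph{Hopping.} Both parties compute $B^N=\phi(K)$, with $\phi$ from (\ref{sample}). The receiver listens on $B_i$ in interval $i$.
\item[(ii)] \emph{Transmission.} The sender draws $X^N$ from $\prod_iP(x_i|B_i)$ conditioned on $h_1(Y^N)=s\oplus K_0$, and transmits it. If the condition has probability zero, or the draw would cost more than $N(c_P+\psi)$ bits, the block \emph{fails}, and the sender instead transmits the zero word on path $1$ in every interval. The receiver outputs $h_1(Y^N)\oplus K_0$.
\item[(iii)] \emph{Recycling.} Both parties discard $K$ and $K_0$, keep $h_1$ and $h_2$, and compute $K'=h_2(B^N,Y^N)$ for the sequence actually transmitted.
\end{itemize}
The parties always agree on $K'$, and the cost never exceeds $N(c_P+\psi)$. The output is correct unless the block fails.

\begin{lemma}\label{lem-block}
Suppose that $K$, $K_0$ and the descriptions of $h_1,h_2$ are jointly uniform and independent of Eve's prior view. Then the block fails with probability $2^{-\Omega(N)}$, and
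\[
SD\big([K',h_1,h_2,View_E],[U_{\ell_2},h_1,h_2,View_E^*]\big)\le2^{-\Omega(N)}.
\]
Here $View^*_E$ is independent of $(h_1,h_2)$, and is the view that Eve's strategy produces when the inputs are i.i.d.\ with distribution $P_X$. The bounds are uniform over messages and strategies.
\end{lemma}
\begin{proof} See Appendix~\ref{app-block}. \end{proof}

\begin{theorem}\label{thm-lower}
If $t_e<t_b$, then $\Cow_{\sim0}\ge\Gamma(t_a,t_b)$. For all $t_e<n$, we have $C^{\rm key}_{\sim0}\ge\Gamma^*$ and $C_{\sim0}\ge R_-$.
\end{theorem}
\begin{proof} See Appendix~\ref{app-lower}. \end{proof}

\subsection{Upper bounds on all protocols}
For the converse, Eve keeps a weight on each possible view of Alice and of Bob. The weights predict the receiver's next listening set. A minimax argument turns this prediction into a random choice of taps that limits the gain of the interval, whatever the parties actually do.

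\begin{theorem}\label{thm-upper}
Let $\delta+\epsilon<1$. Every $(k,c,\delta,\epsilon)$-protocol with $c\ge2$ satisfies
\[
k\le Rc+O(\sqrt c\,\log c),
\]
where (a) $R=\Gamma(t_a,t_b)$ for one-way PMT, (b) $R=\Gamma^*$ for two-way SKE, and (c) $R=R_+$ for two-way PMT. The implied constant depends only on $n$, $\lambda$ and $\delta+\epsilon$.
\end{theorem}
\begin{proof} See Appendix~\ref{app-upper}. \end{proof}

\subsection{Implications for the capacities}
\begin{theorem}[One-way capacity]\label{thm-one}
For all $\delta,\epsilon>0$ with $\delta+\epsilon<1$,
\[
\Cow_{\sim0}=\Cow_{\delta,\epsilon}=
\begin{cases}\Gamma(t_a,t_b),&\text{if } t_e<t_b,\\ 0,&\text{if } t_e\ge t_b.\end{cases}
\]
\end{theorem}
\begin{proof}
For $t_e<t_b$, combine Theorems~\ref{thm-lower} and~\ref{thm-upper}. For $t_e\ge t_b$ we use the attack of \cite[Proposition 2]{AS14}: Eve runs Bob's algorithm with her own coins. She then recovers a uniform message with probability at least $1-\delta$. Secrecy bounds this probability by $\epsilon+2^{-k}$, so $k$ is bounded and no family exists. \qed
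\end{proof}

\begin{theorem}[Two-way capacity]\label{thm-two}
For all $\delta,\epsilon>0$ with $\delta+\epsilon<1$,
\[
C^{\rm key}_{\sim0}=C^{\rm key}_{\delta,\epsilon}=\Gamma^*
\qquad\text{and}\qquad R_-\le C_{\sim0}\le C_{\delta,\epsilon}\le R_+ .
\]
Moreover:
\begin{itemize}
\item[(i)] If $\Gamma(t_b,t_a)\le\Gamma(t_a,t_b)$, in particular if $t_a=t_b$, then $C_{\sim0}=C_{\delta,\epsilon}=\Gamma(t_a,t_b)$.
\item[(ii)] If $t_b=n$, then $C_{\sim0}=C_{\delta,\epsilon}=R_-$.
\item[(iii)] In all cases, $R_+-R_-=O(2^{-(1-\beta)\lambda/2})$, with a constant that depends only on $n$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (iii) is proved in Appendix~\ref{app-gap}. The rest follows from Theorems~\ref{thm-lower} and~\ref{thm-upper} and Lemma~\ref{lem-basic}. \qed
\end{proof}

In particular, interaction does not increase the capacity when $t_e<t_a=t_b$. When $t_a=t_b\le t_e$, it is needed only for the seed block.

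\section{Comparison with the earlier bounds}\label{sec-compare}
Let $\kappa=\log n-(1-\beta)\log(n-t_e)$. This is the entropy of $A\cap E$ when $A$ is a single uniform path.

\begin{proposition}\label{prop-bounds}
For all $1\le t_s,t_r\le n$, with $t=\min(t_s,t_r)$,
\[
1-\beta+\frac1\lambda\max\Big\{\log t_r-\kappa,\ -\frac1t\log\frac{n}{\gcd(n,t)}\Big\}
\le\Gamma(t_s,t_r)\le(1-\beta)\Big(1+\frac{\log(et_r)}{\lambda}\Big).
\]
\end{proposition}
\begin{proof} See Appendix~\ref{app-bounds}. \end{proof}

The right-hand side replaces the upper bound in (\ref{old}), with $t_r=t_b$ for one-way and $t_r=\max(t_a,t_b)$ for two-way communication. Next, $\kappa$ is the entropy of a distribution on $t_e+1$ points, which is not uniform if $1\le t_e\le n-2$. Thus the left-hand side and Theorem~\ref{thm-one} give the following.

\begin{corollary}
If $t_e<t_b$, then $\Cow_{\sim0}\ge1-t_e/n$ for every $\lambda$. The inequality is strict if also $1\le t_e\le n-2$.
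\end{corollary}

In several cases with single-path access, we can solve the optimization.

\begin{proposition}\label{prop-closed}
\begin{itemize}
\item[(a)] $\Gamma(1,n)=(1-\beta)\big(1+\frac1\lambda\log(n-t_e)\big)$.
\item[(b)] If $t_e=n-1$, then $\Gamma(1,1)=\frac1\lambda\log\big(1+(2^{\lambda/n}-1)/n\big)$.
\item[(c)] If $\min(t_s,t_r)=1$ and $t_e\ge1$, then, for fixed $n$,
\[
\Gamma(t_s,t_r)=1-\beta+\frac{\log t_r-\kappa}{\lambda}+O(2^{-(1-\beta)\lambda/2}).
\]
\end{itemize}
\end{proposition}
\begin{proof} See Appendix~\ref{app-closed}. \end{proof}

By (c), the two-way capacity for $t_a=t_b=1\le t_e$ and large $\lambda$ lies below $1-\beta$ by about $\kappa/\lambda$. So the capacity can fall on either side of $1-\beta$. Part (c) also shows that the case not covered by Theorem~\ref{thm-two}(i)--(ii) does occur, for instance when $t_b=1<t_a$, $t_e\ge1$ and $\lambda$ is large.

\section{Practical Consideration}
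We evaluate the two examples of \cite[Section 6]{AS14}. All rates are limits for long messages.

\bhdr{Multiple-frequency links}
Here $(n,t_a,t_b,t_e,\lambda)=(70,4,4,35,104)$, and the two-way scheme of \cite{AS14} has rate $17\%$. By Theorem~\ref{thm-two} the capacity is $\Gamma(4,4)$, and Proposition~\ref{prop-bounds} gives
\[
0.487<\frac12-\frac{\log35}{416}\le C_{\sim0}\le\frac12\Big(1+\frac{\log(4e)}{104}\Big)<0.517 .
\]
The law behind the lower bound has $A=B$. The improvement therefore comes from key recycling, and does not rely on signalling through the choice of paths.

\bhdr{Multiple-route networks}
Here $n=t_b=10$, $t_a=2$, $t_e=8$ and $\lambda=524$, and \cite{AS14} achieves $20\%$. Both the one-way and the two-way capacity lie between $0.2003$ and $0.2019$. The earlier rate is close to the capacity but strictly below it.

\section{Conclusion and Future Work}
We have determined the one-way AP-secrecy capacity and the two-way secret-key capacity of the multipath setting, and the two-way message capacity when $t_b=n$ or $\Gamma(t_b,t_a)\le\Gamma(t_a,t_b)$. Outside these cases a gap remains, exponentially small in $\lambda$ for fixed $n$. It comes from words sent on paths where Bob is not listening, which $F_E$ may count and $F$ does not. \emph{We do not know whether $C_{\sim0}=R_-$ always holds.} We have also made no claim about running time. \emph{Efficient encoders for general laws, and an efficient way to evaluate (\ref{formula}) for large $n$, would be useful.}

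\begin{thebibliography}{99}
\bibitem{AS14} H. Ahmadi and R. Safavi-Naini. Multipath private communication: An information theoretic approach. arXiv:1401.3659, 2014.
\bibitem{AS14b} H. Ahmadi and R. Safavi-Naini. Private message transmission using disjoint paths. In \emph{ACNS}, 2014.
\bibitem{Az67} K. Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku Math. J.}, 19, 1967.
\bibitem{BTV12} M. Bellare, S. Tessaro, and A. Vardy. Semantic security for the wiretap channel. In \emph{CRYPTO}, 2012.
\bibitem{BHLS03} C. H. Bennett, A. W. Harrow, D. W. Leung, and J. A. Smolin. On the capacities of bipartite Hamiltonians and unitary gates. \emph{IEEE Trans. Inf. Theory}, 49, 2003.
\bibitem{CH17} N. Cai and M. Hayashi. Secure network code for adaptive and active attacks with no-randomness in intermediate nodes. arXiv:1712.09035, 2017.
\bibitem{CE12} Y.-K. Chia and A. El Gamal. Wiretap channel with causal state information. \emph{IEEE Trans. Inf. Theory}, 58, 2012.
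\bibitem{CK78} I. Csisz\'ar and J. K\"orner. Broadcast channels with confidential messages. \emph{IEEE Trans. Inf. Theory}, 24, 1978.
\bibitem{DDWY93} D. Dolev, C. Dwork, O. Waarts, and M. Yung. Perfectly secure message transmission. \emph{J. ACM}, 40, 1993.
\bibitem{ELG13} M. El-Halabi, T. Liu, and C. N. Georghiades. Secrecy capacity per unit cost. \emph{IEEE J. Sel. Areas Commun.}, 31, 2013.
\bibitem{GA10} A. A. Gohari and V. Anantharam. Information-theoretic key agreement of multiple terminals, Parts I and II. \emph{IEEE Trans. Inf. Theory}, 56, 2010.
\bibitem{HILL99} J. H{\aa}stad, R. Impagliazzo, L. A. Levin, and M. Luby. A pseudorandom generator from any one-way function. \emph{SIAM J. Comput.}, 28, 1999.
\bibitem{HTW14} M. Hayashi, H. Tyagi, and S. Watanabe. Strong converse for a degraded wiretap channel via active hypothesis testing. arXiv:1410.0443, 2014.
\bibitem{HKH98} W. Y. Hwang, I. G. Koh, and Y. D. Han. Quantum cryptography without public announcement of bases. \emph{Phys. Lett. A}, 244, 1998.
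\bibitem{Lin26} Y.-M. Lin et al. One miss is all you need: High speed continuous key agreement. arXiv:2612.31627, 2026.
\bibitem{OW84} L. H. Ozarow and A. D. Wyner. Wire-tap channel II. \emph{AT\&T Bell Lab. Tech. J.}, 63, 1984.
\bibitem{RW05} R. Renner and S. Wolf. Simple and tight bounds for information reconciliation and privacy amplification. In \emph{ASIACRYPT}, 2005.
\bibitem{SPL18} R. Safavi-Naini, A. Poostindouz, and V. Lis\'y. Path hopping: An MTD strategy for long-term quantum-safe communication. \emph{Security and Communication Networks}, 2018.
\bibitem{TW15} H. Tyagi and S. Watanabe. Converses for secret key agreement and secure computing. \emph{IEEE Trans. Inf. Theory}, 61, 2015.
\bibitem{WP15} M. Wiese and P. Papadimitratos. Frequency hopping does not increase anti-jamming resilience of wireless channels. arXiv:1512.06645, 2015.
\bibitem{Wy75} A. D. Wyner. The wire-tap channel. \emph{Bell Syst. Tech. J.}, 54, 1975.
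\bibitem{YAG14} M. H. Yassaee, M. R. Aref, and A. Gohari. Achievability proof via output statistics of random binning. \emph{IEEE Trans. Inf. Theory}, 60, 2014.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem-basic}}\label{app-basic}
\bhdr{The inequalities}
Let $X$ be a uniform word on a uniform path, and let $B$ be an independent uniform path. Then $G_E=H(X_B|B,X_E)\ge\lambda(n-t_e)/n^2$ for every $E$, so $\Gamma>0$.

For $T\in\{F,F_E\}$ and $0\le R\le\Gamma^*$,
\begin{equation}\label{lin}
\frac{T}{c_P+(T-G_E)/\Gamma^*}\ge R
\iff\Big(1-\frac R{\Gamma^*}\Big)T+\frac R{\Gamma^*}G_E\ge Rc_P ,
\end{equation}
and the same holds with strict inequalities. Every law has an $E$ with $G_E\le\Gamma^*c_P$. Taking $R=\Gamma^*$ therefore gives $R_\pm\le\Gamma^*$. Taking $R=\Gamma(t_a,t_b)$ and a law that attains it gives $R_-\ge\Gamma(t_a,t_b)$, since $F\ge G_E\ge Rc_P$. Taking $R=R_-$ and using $F_E\ge F$ gives $R_+\ge R_-$.

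Suppose $t_b=n$. Replacing $B$ by $[n]$ leaves $c_P$ and $F_E-G_E=H(X_E)$ unchanged, and raises $F_E$ to $H(X)$. The new law has $F=F_E$, so $R_+=R_-$.

\bhdr{Plain laws}
Let $\Theta$ consist of $n$ uniform words, independent of each other and of $(B,X)$. Obtain $X'$ by XORing each word of $X$ with the corresponding word of $\Theta$. The law of $(B,X')$ is plain and has the same $c_P$ and $H(B)$. Moreover,
\[
H(B,X'_B|X'_E)\ge H(B,X'_B|X'_E,\Theta)=H(B,X_B|X_E),
\]
so no $G_E$ decreases. Conditioning on $\Theta$ shows in the same way that $F$ and $F_E$ do not decrease. With (\ref{lin}), this proves that plain laws attain all three maxima. For a plain law,
\begin{equation}\label{plain}
F_E=\lambda\Ex|A\cap(B\cup E)|+H(A\cap(B\cup E)|B),\qquad H(X_E)=\lambda\Ex|A\cap E|+H(A\cap E).
\end{equation}
Subtracting gives (\ref{formula}). \qed

\section{Proof of Lemma \ref{lem-seed}}\label{app-seed}
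The cost and the agreement are immediate. Call a trial \emph{good} if it is kept and Alice's path is outside Eve's set. Given the past, a one-way trial is good with probability at least $(t_b-t_e)/t_b$, and a two-way trial with probability $(n-t_e)/n^2$. Both are at least $n^{-2}$. Hence every group has a good trial, except with probability at most $\ell(1-n^{-2})^N$.

Condition on Eve's view and on all path choices. This determines which trials are good. None of these data depends on the words that Eve missed, because Bob's reports depend only on path choices. Those words therefore remain independent and uniform. If every group has a good trial, the key is conditionally uniform. \qed

\section{Proof of Lemma \ref{lem-block}}\label{app-block}
Fix Eve's prior view and coins, so that her strategy is deterministic. In the \emph{ideal experiment}, the pairs $(B_i,X_i)$ are i.i.d.\ with law $P$ and independent of $(h_1,h_2)$, and $X^N$ is transmitted whatever its cost.

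\bhdr{Comparison with the ideal experiment}
In the ideal experiment, $-\log P(Y^N|B^N)$ is a sum of bounded i.i.d.\ terms of mean $F$. It is at least $N(F-\psi/2)$ except with probability $2^{-\Omega(N)}$. By Lemma~\ref{lem-hash} and (\ref{sample}), the ideal tuple $(B^N,h_1,h_2,h_1(Y^N))$ is within $2^{-\Omega(N)}$ of the real tuple $(B^N,h_1,h_2,s\oplus K_0)$. If $m=0$, only (\ref{sample}) is needed.

Given any value of the tuple that is possible in the ideal experiment, the real sender's draw has exactly the ideal conditional distribution of $X^N$. The ideal cost exceeds $N(c_P+\psi)$ with probability $2^{-\Omega(N)}$. We can thus couple the experiments so that, except with probability $2^{-\Omega(N)}$, the block does not fail and $(B^N,X^N,h_1,h_2)$ is the same in both. It remains to prove the secrecy claim in the ideal experiment.

\bhdr{Secrecy}
Eve's ideal view is $Z^N$, where $Z_i=(X_i)_{E_i}$ and $E_i$ is a function of $Z^{i-1}$. For fixed $z^N$ the sets $E_i$ are fixed, so $\{Z^N=z^N\}$ is the product event $\bigcap_i\{(X_i)_{E_i}=z_i\}$. Therefore
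\[
-\log P(B^N,Y^N|Z^N)=\sum_{i=1}^N-\log P_{B,X_B|X_{E_i}}(B_i,Y_i|Z_i).
\]
Each term lies between $0$ and $\log(1/p)$, where $p$ is the least positive probability of $P$. Given the first $i-1$ pairs, the set $E_i$ is fixed, and the $i$-th term has mean $H(B)+G_{E_i}\ge H(B)+G$. By Azuma's inequality, the sum is at least $N(H(B)+G-\psi/2)$ except with probability $2^{-\Omega(N)}$.

The pair $(h_1,h_2)$ is independent of $(B^N,Y^N,Z^N)$. Lemma~\ref{lem-hash}, applied to $h_2$, proves the claim if $\ell_2>0$. If $\ell_2=0$, the claim follows from this independence alone. \qed

\section{Proof of Theorem \ref{thm-lower}}\label{app-lower}
The parties keep a pool of key bits. A recycling block takes $K$ and $K_0$ from the pool and adds $K'$ to it. This changes the size of the pool by
\begin{equation}\label{pool}
\ell_2-\ell_1-m\ge N(G-2\psi)-2-m .
\end{equation}
Each scheme runs a seed block and then $N^2$ identical \emph{cycles}. A cycle consists of one or two recycling blocks of length $\Theta(N)$ and, for large $N$, does not shrink the pool. The seed block has parameters $\ell=O(N)$ and $N$. It supplies the hash functions for each type of block and enough pool bits for one cycle. Its cost is $O(N^2)$, which is negligible against the cost $\Theta(N^3)$ of the cycles. Below, $\psi>0$ is small and fixed.

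\bhdr{Secrecy rate}
For \emph{one-way PMT}, use one-way trials, and let $P$ attain $\Gamma(t_a,t_b)=G/c_P$. A cycle is one block with $m=\lfloor N(G-3\psi)\rfloor$, which is allowed because $G\le F$. By (\ref{pool}) the pool does not shrink. The rate tends to $(G-3\psi)/(c_P+\psi)$ as $N\to\infty$.

For \emph{two-way SKE}, use two-way trials. Let $P^*$ attain $\Gamma^*=G^*/c_{P^*}$, in the appropriate direction. A cycle is one block with law $P^*$ and $m=0$, and the final pool is the key. The limiting rate is at least $(G^*-2\psi)/(c_{P^*}+\psi)$.

For \emph{two-way PMT}, use two-way trials and let $P$ attain $R_-$. Put $D=F-G\ge0$, so that $R_-=F/(c_P+D/\Gamma^*)$ and $F>0$. A cycle starts with a block from Alice to Bob with law $P$ and $m=\lfloor N(F-\psi)\rfloor$. This shrinks the pool by at most $N(D+\psi)+2$ bits. The cycle ends with a block with law $P^*$, an empty message, and length $\lceil N(D+2\psi)/(G^*-2\psi)\rceil$. This adds at least $N(D+2\psi)-2$ bits. The rate tends to
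\[
\frac{F-\psi}{c_P+\psi+(c_{P^*}+\psi)(D+2\psi)/(G^*-2\psi)} .
\]
As $\psi\to0$, the three rates approach $\Gamma(t_a,t_b)$, $\Gamma^*$ and $R_-$.

\bhdr{Reliability and secrecy}
Fix the message and Eve's strategy. Let $\mathcal K_j$ be the pool together with the hash descriptions after $j$ recycling blocks, and let $V_j$ be Eve's view at that time. Let $V_j^*$ be her view when these $j$ blocks are replaced by independent i.i.d.\ transmissions with the corresponding laws. The distribution of $V_j^*$ does not depend on the message. We claim that
\[
SD\big([\mathcal K_j,V_j],[U_{|\mathcal K_j|},V_j^*]\big)\le(j+1)2^{-\Omega(N)} .
\]
For $j=0$ this is Lemma~\ref{lem-seed}. For the induction step, run the next block on both distributions, which does not increase their distance. On the second distribution Lemma~\ref{lem-block} applies, and the key bits that the block does not use stay uniform and independent. The triangle inequality completes the step.

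The same comparison bounds the failure probability of block $j$ by $(j+1)2^{-\Omega(N)}$. There are at most $2N^2$ blocks. Hence the PMT or SKE conditions hold with $\delta=\epsilon=2^{-aN}$, for some $a>0$ and all large $N$. Starting the family at a sufficiently large $N$ makes its rate as close to the limiting rate as desired. \qed

\section{Proof of Theorem \ref{thm-upper}}\label{app-upper}
\ihdr{Step 1: One interval}
Fix $(t_s,t_r)$ and $\eta\in(0,1)$, and put $M=|\Sigma|^{2n}$. A \emph{probe} is a triple $\tau=(E,q,q')$, where $q(b,y|z)$ and $q'(y,z|b)$ are conditional distributions with all entries at least $\eta/M$. Here $b$ ranges over listening sets and $y,z$ over $\Sigma^n$. Given $\mu,\nu\ge0$ with $\mu+\nu\le1$, and a distribution $\rho$ on listening sets, put
\[
\xi(\tau;b,x)=\nu\log\frac{\rho(b)}{q(b,x_b|x_E)}+\mu\log\frac1{q'(x_b,x_E|b)}\qquad\text{for }\rho(b)>0 .
\]

\begin{lemma}\label{lem-probe}
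Suppose that every $(t_s,t_r)$-law has an $E$ with $\mu F_E+\nu G_E\le Rc_P$. Then for every $\rho$ there is a finitely supported distribution $\sigma$ on probes such that
\[
\Ex_{\tau\sim\sigma}\,\xi(\tau;b,x)\le R\lambda|x|-\log(1-\eta)
\]
for all $x$ with $1\le|x|\le t_s$ and all $b$ with $\rho(b)>0$.
\end{lemma}
\begin{proof}
As $\tau$ varies, the vectors $\big(\xi(\tau;b,x)-R\lambda|x|+\log(1-\eta)\big)_{b,x}$ form a compact set in a finite-dimensional space. We must show that its convex hull meets the nonpositive orthant. If it does not, strict separation gives a probability vector $P$ on the pairs $(b,x)$ whose inner product with each of these vectors is positive.

View $P$ as a law, and take $E$ from the hypothesis. Let $q$ and $q'$ be $P_{B,X_B|X_E}$ and $P_{X_B,X_E|B}$, each mixed with weight $\eta$ of the uniform distribution. Undefined conditional distributions are chosen arbitrarily. This gives a probe $\tau$. Since $\Ex_P\log\rho(B)\le-H(B)$,
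\[
\Ex_P\,\xi(\tau;B,X)+\log(1-\eta)\le\nu\big(H(B,X_B|X_E)-H(B)\big)+\mu F_E=\nu G_E+\mu F_E\le Rc_P ,
\]
a contradiction. \qed
\end{proof}

Take $\nu=1$ in cases (a) and (b), and $\nu=R_+/\Gamma^*$ in case (c). Take $\mu=1-\nu$ when Alice sends and $\mu=0$ when Bob sends. The hypothesis of Lemma~\ref{lem-probe} then holds in every interval. In cases (a) and (b), this is the definition of $\Gamma$. In case (c), it follows from (\ref{lin}) when Alice sends, and from $\nu\Gamma(t_b,t_a)\le R_+$ when Bob sends. We set $\eta=1/c$.

\ihdr{Step 2: Eve's strategy}
For PMT, let the message $S$ be uniform and include it in Alice's initial view. A party's view consists of its initial view, which contains all its coins, and its observations. Extend the protocol arbitrarily to views that cannot occur. We write sums over views; for continuous coins they are integrals.

Eve's view $w$ is the list of her probes and observations. To each $w$ we attach nonnegative weights $f_w(u)$ on Alice's views and $g_w(v)$ on Bob's views, with totals $\|f_w\|$ and $\|g_w\|$. At the start, these are the distributions of the initial views.

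Suppose that Alice sends in the next interval. Let $x(u)$ be her input and $b(v)$ Bob's listening set. Define
\[
\rho_w(b)=\frac1{\|g_w\|}\sum_{v:\,b(v)=b}g_w(v),
\]
with $\rho_w$ arbitrary if $\|g_w\|=0$. Eve draws $\tau=(E,q,q')$ from the distribution $\sigma_w$ that Lemma~\ref{lem-probe} gives for $\rho_w$. She taps $E$ and observes $z$. For $w'=(w,\tau,z)$, set
\[
f_{w'}(u)=f_w(u)\,\mathbf 1[x(u)_E=z],\qquad
g_{w'}(v,y)=g_w(v)\,\frac{q(b(v),y|z)}{\rho_w(b(v))},
\]
where the second expression is zero if $g_w(v)=0$. When Bob sends, exchange the roles of the parties.

These rules give $\sum_z\|f_{w'}\|=\|f_w\|$. For every $z$, they also give
\[
\|g_{w'}\|=\|g_w\|\sum_{b:\,\rho_w(b)>0}\ \sum_yq(b,y|z)\le\|g_w\| .
\]
Let $\pi(w)$ be the product of the probabilities with which the probes in $w$ were drawn. By induction on the number of intervals,
\begin{equation}\label{mass}
\sum_w\pi(w)\,\|f_w\|\,\|g_w\|\le1 .
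\end{equation}

In a real execution, let $X_i$, $B_i$, $Y_i$ and $Z_i$ be the input, the listening set, the receiver's observation and Eve's observation in interval $i$. Let $\rho_i,q_i,q_i'$ be the distributions that Eve uses there. The true views always have positive weight, so $\rho_i(B_i)>0$. Put
\[
\Lambda=\sum_i\log\frac{\rho_i(B_i)}{q_i(B_i,Y_i|Z_i)},\qquad
\Lambda'=\sum_{i:\ \text{Alice sends}}\log\frac1{q_i'(Y_i,Z_i|B_i)} .
\]
The initial views $u_0,v_0$ and the probes determine the execution. So every triple of final views that can occur satisfies
\begin{equation}\label{change}
\Pr(u,v,w)=\Pr(u_0)\Pr(v_0)\,\pi(w)=2^{\Lambda}\,\pi(w)f_w(u)g_w(v).
\end{equation}

\ihdr{Step 3: Success is unlikely when $\Lambda$ is small}
Fix a real $\ell$ and put $\theta=2^{-(k+\ell)/2}$. For a final view $w$, define the list
\[
\mathcal L(w)=\Big\{s:\ \sum_{v:\,\hat S(v)=s}g_w(v)>\theta\|g_w\|\Big\}.
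\]
It has at most $1/\theta$ elements. For both PMT and SKE, $[S,View_E]$ is within $\epsilon$ of $[U_k,View_E]$. Hence $\Pr(S\in\mathcal L(View_E))\le\epsilon+2^{-k}/\theta$. By (\ref{change}) and (\ref{mass}),
\[
\Pr\big(\hat S=S\notin\mathcal L(View_E),\ \Lambda\le\ell\big)
\le2^\ell\sum_w\pi(w)\sum_{u:\,S(u)\notin\mathcal L(w)}f_w(u)\sum_{v:\,\hat S(v)=S(u)}g_w(v)\le2^\ell\theta .
\]
Adding the two bounds gives
\begin{equation}\label{first}
\Pr(\hat S=S,\ \Lambda\le\ell)\le\epsilon+2\cdot2^{(\ell-k)/2}.
\end{equation}

\ihdr{Step 4: For PMT, success is unlikely when $\Lambda'$ is small}
Fix the coins of all three parties. The message remains uniform. Let $o$ be the sequence of pairs $(Y_i,Z_i)$ over the intervals in which Alice sends. It determines the views of Bob and Eve, because Bob's own transmissions are functions of his view. It therefore determines $\hat S$ and $\Lambda'$.

Each $B_i$ and $q_i'$ is determined by the earlier entries of $o$. Thus $o\mapsto2^{-\Lambda'}$ is a probability distribution, and at most $2^\ell$ sequences have $\Lambda'\le\ell$. They give at most $2^\ell$ values of $\hat S$. Averaging over the coins,
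\begin{equation}\label{second}
\Pr(\hat S=S,\ \Lambda'\le\ell)\le2^{\ell-k}.
\end{equation}

\ihdr{Step 5: Combining the bounds}
We have $\nu\Lambda+(1-\nu)\Lambda'=\sum_i\xi_i$, where $\xi_i$ is the value of $\xi$ in interval $i$. Given the three views before that interval, $X_i$, $B_i$ and $\rho_i$ are fixed and only the probe is random. So $\xi_i$ lies in an interval of length $\log(Mc)$. By Lemma~\ref{lem-probe}, its conditional mean is at most $R\lambda|X_i|-\log(1-1/c)$.

There are at most $c$ intervals, $\sum_i\lambda|X_i|\le c$, and $-c\log(1-1/c)\le2$. The conditional means therefore add up to at most $Rc+2$. Put $\gamma=1-\delta-\epsilon$ and
\[
\ell=Rc+2+\log(Mc)\sqrt{2c\ln(2/\gamma)} .
\]
By Azuma's inequality, $\Pr(\sum_i\xi_i>\ell)\le\gamma/2$. Outside this event, $\Lambda\le\ell$ in cases (a) and (b), and $\min(\Lambda,\Lambda')\le\ell$ in case (c). Reliability, (\ref{first}) and, in case (c), (\ref{second}) give
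\[
1-\delta\le\gamma/2+\epsilon+2\cdot2^{(\ell-k)/2}+2^{\ell-k}.
\]
If $k\ge\ell$, this implies $\gamma/2\le3\cdot2^{(\ell-k)/2}$. In all cases, $k\le\ell+2\log(6/\gamma)$. \qed

\section{Proof of Theorem \ref{thm-two}(iii)}\label{app-gap}
Implied constants here depend only on $n$. By Lemma~\ref{lem-basic} and Proposition~\ref{prop-bounds}, whose proof is independent of this appendix, $\Gamma$, $\Gamma^*$ and $R_\pm$ all equal $1-\beta+O(1/\lambda)$. In particular they are bounded, so we may assume that $\lambda$ is large. We first show that words sent outside $B$ are of little use.

\begin{lemma}\label{lem-decoy}
Let $R=1-\beta+O(1/\lambda)$ and $\nu=1-O(1/\lambda)$, with $0\le\nu\le1$. Put $\Phi_E=F_E-\nu H(X_E)-Rc_P$. If a plain $(t_s,t_r)$-law has $\Phi_E\ge0$ for all $E$, then some plain $(t_s,t_r)$-law with $A\subseteq B$ has $\Phi_E\ge-O(2^{-(1-\beta)\lambda/2})$ for all $E$.
\end{lemma}
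\begin{proof}
By (\ref{plain}),
\[
\Phi_E=\lambda\,\Ex\sum_{j\in A}\big(\mathbf 1[j\in B\cup E]-\nu\mathbf 1[j\in E]-R\big)+H(A\cap(B\cup E)|B)-\nu H(A\cap E).
\]
Let $p=\Pr(A\not\subseteq B)$. Replace $A$ by $A\cap B$. If this set is empty, replace both $A$ and $B$ by $\{J\}$, where $J$ is an independent uniform path. Take the plain law with these new sets.

A removed path contributed at most $1-\nu-R=-(1-\beta)+O(1/\lambda)<0$ to the sum over $j$. An added path contributes $1-\nu\beta-R=O(1/\lambda)$ on average. So the first term of $\Phi_E$ increases by at least $p((1-\beta)\lambda-O(1))$.

The old and new sets agree on the event that the old sets satisfy $A\subseteq B$. Consider either of the two entropies, and let $H_0$ be its value conditioned on this event. Both before and after the change, that entropy lies between $(1-p)H_0$ and $(1-p)H_0+pn+\Hb(p)$. It therefore changes by at most $pn+\Hb(p)$. So, for some $a=(1-\beta)\lambda-O(1)$, the new law satisfies
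\[
\Phi_E\ge ap-2\Hb(p)\ge-2\log(1+2^{-a/2}).
\]
The last step minimizes over $p\in[0,1]$, and the right-hand side is $-O(2^{-(1-\beta)\lambda/2})$. \qed
\end{proof}

Take $R=R_+$, $\nu=R_+/\Gamma^*$ and a plain law attaining $R_+$. Then $\Phi_E=F_E-R_+\big(c_P+(F_E-G_E)/\Gamma^*\big)\ge0$ for all $E$, so the lemma applies. The resulting law has $A\subseteq B$, and hence $F=F_E$. Dividing its $\Phi_E$ by $c_P+(F-G_E)/\Gamma^*\ge1$ gives $R_-\ge R_+-O(2^{-(1-\beta)\lambda/2})$. \qed

\section{Proof of Proposition \ref{prop-bounds}}\label{app-bounds}
\bhdr{Lower bounds}
We use (\ref{formula}) with two laws. In both, $A\subseteq B$ and all paths are equally likely to lie in $A$, so $\Ex|(A\cap B)\setminus E|=(1-\beta)\Ex|A|$.

First let $B$ be a uniform set of $t_r$ paths, and let $A$ be one uniform path in $B$. Then $H(A|B)=\log t_r$ and $H(A\cap E)=\kappa$.

Next put $d=\gcd(n,t)$. Let $A=B$ be a cyclic interval of $t$ paths that starts at a uniform multiple of $d$. Each path lies in $t/d$ of these $n/d$ intervals. Here $|A|=t$, $H(A|B)=0$ and $H(A\cap E)\le\log(n/d)$.

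\bhdr{Upper bound}
Take any law, and let $e_j$ be the entropy of the $j$-th coordinate of $X_B$ given $B$. Then
\[
G_E\le H(X_{B\cup E}|B)-H(X_E|B)\le H(X_{B\setminus E}|B)\le\sum_{j\notin E}e_j .
\]
If $E$ consists of the $t_e$ paths with the largest $e_j$, this is at most $(1-\beta)\sum_je_j$. Put $p_{j,b}=\Pr(j\in A|B=b)$. Using $\Hb(p)\le p\log(e/p)\le p\log t_r+(\log e)/t_r$ and $\Ex|A|\ge1$, we get
\[
\sum_je_j\le\Ex\sum_{j\in B}\big(\lambda p_{j,B}+\Hb(p_{j,B})\big)\le(\lambda+\log t_r)\Ex|A|+\log e\le(\lambda+\log(et_r))\Ex|A| .
\]
Dividing by $c_P=\lambda\Ex|A|$ completes the proof. \qed

\section{Proof of Proposition \ref{prop-closed}}\label{app-closed}
The lower bounds in (a) and (c) follow from Proposition~\ref{prop-bounds}.

\bhdr{Part (a)}
Here $A=\{J\}$ and $c_P=\lambda$. Let $E$ consist of the $t_e$ most likely values of $J$. Then
\[
G_E\le H(X|X_E)\le\Pr(J\notin E)\big(\lambda+\log(n-t_e)\big)\le(1-\beta)\big(\lambda+\log(n-t_e)\big).
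\]

\bhdr{Part (b)}
Take a plain law with $A=\{J\}$. For $E=[n]\setminus\{j\}$, the set $A\cap E$ determines $J$. Hence $G_E=\lambda\Pr(J=j\in B)-I(J;B)$. Put $p_j=\Pr(J=j)\Pr(j\in B)$. For any probability vector $(\omega_j)$, averaging over $E$ and applying Jensen's inequality gives
\begin{equation}\label{jensen}
\min_EG_E\le\Ex\log\frac{P_J(J)P_B(B)\,2^{\lambda\omega_J\mathbf 1[J\in B]}}{P_{J,B}(J,B)}
\le\log\Big(1+\sum_jp_j(2^{\lambda\omega_j}-1)\Big).
\end{equation}
If some $p_j$ is zero, putting all weight on it gives $\min_EG_E\le0$. Otherwise choose $\theta>0$ with $\prod_j\max(1,\theta/p_j)=2^\lambda$, and define $\omega_j$ by $2^{\lambda\omega_j}=\max(1,\theta/p_j)$.

The AM--GM inequality, applied to each of the two factors of $p_j$, gives $\prod_jp_j\le n^{-2n}$. Since $\theta^n\le2^\lambda\prod_jp_j$, we get $\theta\le2^{\lambda/n}/n^2$. By concavity,
\[
\sum_jp_j(2^{\lambda\omega_j}-1)=\theta\sum_j(1-2^{-\lambda\omega_j})\le\theta n(1-2^{-\lambda/n})\le\frac{2^{\lambda/n}-1}{n}.
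\]
This proves the upper bound. For equality, let $B$ be a single path and take $P_{J,B}(j,b)$ proportional to $2^{(\lambda/n)\mathbf 1[j\in b]}$. Both marginals are uniform and all $G_E$ are equal. With $\omega_j=1/n$ the ratio in (\ref{jensen}) is constant, so both inequalities there are equalities, with $p_j=n^{-2}$.

\bhdr{Part (c)}
We may assume that $\lambda$ is large. Apply Lemma~\ref{lem-decoy} with $\nu=1$ and $R=\Gamma(t_s,t_r)$ to an optimal plain law. Since $\min(t_s,t_r)=1$, we obtain a plain law with $A=\{J\}\subseteq B$ and
\[
\lambda\Gamma(t_s,t_r)\le\min_EG_E+O(2^{-(1-\beta)\lambda/2}).
\]
Let $a_j=\Pr(J=j)$ and $d=\max_j|a_j-1/n|$, and let $E$ consist of the $t_e$ most likely paths. As $1\le t_e<n$,
\[
\Pr(J\in E)-\beta=\frac1n\sum_{i\in E,\ j\notin E}(a_i-a_j)\ge\frac{\max_ja_j-\min_ja_j}{n}\ge\frac dn .
\]
Also $H(A\cap E)\ge\kappa-O(d)$. Indeed, this entropy equals $\kappa$ at $d=0$, is Lipschitz in $(a_j)$ for $d\le1/(2n)$, and is always nonnegative. Since $H(A|B)\le\log t_r$,
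\[
G_E\le\lambda(1-\beta)+\log t_r-\kappa-d\big(\lambda/n-O(1)\big).
\]
For large $\lambda$ the last term can be dropped, which gives the upper bound in (c). \qed

\end{document}
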